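# Multi-task Pure Exploration in Linear Bandits without Task Diversity: The Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best policy identification for $M$ contextual linear bandits in $\mathbb R^d$ that share an unknown $k$-dimensional representation. The existing guarantee for this problem assumes that the tasks are diverse, that the contexts cover every direction, and that $k$ is known. We remove all three assumptions. For arbitrary action sets, we show that the minimax number of samples needed to find an $\varepsilon$-optimal policy for every task is
$$\tilde\Theta\big((Mk^2+d^2k+Md\sqrt k)/\varepsilon^2\big),$$
compared with $Md^2/\varepsilon^2$ for solving the tasks separately. The last term is the cost of certifying that each task fits the learned representation, and it is the only term that diversity removes. We also determine how this term shrinks when some tasks may be answered incorrectly. Our algorithm visits each task once and stays correct when the tasks share nothing. Our lower bound holds for all adaptive algorithms.

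## 1 Introduction

Multi-task representation learning aims to make each task as cheap as it would be if good features were given in advance. Du, Huang and Sun (2023) brought this aim to pure exploration. In their contextual problem, RepBPI-CLB, an agent must find an $\varepsilon$-optimal policy for each of $M$ tasks whose reward parameters lie in a common $k$-dimensional subspace of $\mathbb R^d$. They bound the cost per additional task by $\tilde O(k^2/\varepsilon^2)$, in place of $\tilde O(d^2/\varepsilon^2)$, and leave lower bounds open.

Their result rests on *task diversity*: every direction of the subspace must be well represented in the population of tasks. This excludes, for example, one disease that responds to a drug property that is irrelevant to all the others. The exclusion matters in pure exploration, because the promised output is a good policy for *every* task. An algorithm that relies on diversity can miss such a task without any warning.

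Without diversity, any task could be the exceptional one. It is then unclear whether sharing helps at all. We show that it does, and determine by how much.

| Setting | Samples $\times\,\varepsilon^2$, up to logarithms |
|---|---|
| Tasks solved separately (Zanette et al., 2021) | $Md^2$ |
| Diverse tasks, coverage $\nu\le 1/d$ (Du et al., 2023) | $Mk^2+k^4/\nu^4$ |
| Diverse tasks, no coverage (this paper, tight) | $Mk^2+d^2k$ |
| No diversity, no coverage, unknown $k$ (this paper, tight) | $Mk^2+d^2k+Md\sqrt k$ |

Our contributions are the following.

- We give an algorithm, `CertExpDes`, that errs on at most $\tau$ tasks, for any chosen $\tau\ge0$, using
$$\tilde O\Big(\frac1{\varepsilon^2}\Big(Mk^2+d^2k+Md\sqrt k\cdot\frac{k}{k+\tau}\Big)\Big)\tag{1}$$
samples. Its main component tests a $k$-dimensional representation on a new task with $\tilde O(d\sqrt k/\varepsilon^2)$ samples, for any action set and any unknown context distribution.
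- We prove that all three terms of (1) are necessary. Hence, for large $M$ and up to logarithms, the cost $Mk^2/\varepsilon^2$ of an oracle that knows the representation is attainable if and only if $k+\tau\gtrsim d/\sqrt k$.
- We determine the minimax rate under diversity. We also find the number of arms at which sharing starts to help without diversity.

## 2 Related Work

**Representation Learning.** The closest work is Du et al. (2023). Mukherjee et al. (2023) extend it to bilinear bandits, again under diversity. Tripuraneni et al. (2021) and Cai et al. (2026) study estimation of the shared subspace from passive data. Hu et al. (2021) bound regret without diversity, and Duong et al. (2024, 2026) do so for sequential tasks with ellipsoidal action sets. These regret bounds control a sum over tasks, so they give no comparable guarantee for each individual task.

Testing each new task and enlarging the representation after a failed test is a scheme from lifelong learning (Balcan et al., 2015) and adaptive matrix completion (Krishnamurthy and Singh, 2014). Wang et al. (2025) extend it to noisy supervised learning, assuming that each task's optimal risk is known. Using a result of Kong and Valiant (2018), they note that a passive test otherwise needs $\Omega(\sqrt d)$ samples. Our outer loop follows this scheme. What is new is an optimal test with no side information, and its matching lower bound.

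**Pure Exploration and Testing in Linear Bandits.** Zanette et al. (2021) give the single-task bound $\tilde O(d^2/\varepsilon^2)$. Foster et al. (2019) exploit the fact that testing is cheaper than estimation for model selection in contextual bandits. Zhu et al. (2022) study model selection in pure exploration. Maiti et al. (2026) estimate the norm of the parameter with $\tilde O(d/\varepsilon^2)$ samples on the unit ball. On the ball, one can measure directions orthogonal to a candidate subspace. General action sets do not allow this, and that is the source of our factor $\sqrt k$.

## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_A^2=x^\top Ax$, and $P_V$ for the orthogonal projection onto $V$. The letters $c$ and $C$ denote small and large absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dM/(\varepsilon\delta))$. They do **not** hide any dependence on the number of actions or contexts.

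**Best Policy Identification (RepBPI-CLB).** There are a context space $\mathcal S$, a finite action set $\mathcal A$, known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, and an unknown context distribution $\mathcal D$. Task $m\in[M]$ has an unknown parameter $\theta_m=Bw_m$. Here $B\in\mathbb R^{d\times k}$ has orthonormal columns and $\|w_m\|\le1$.

To take a sample, the agent sees a fresh context $s\sim\mathcal D$, picks an action $a$ and a task $m$, and observes $\phi(s,a)^\top\theta_m$ plus independent, centered, 1-sub-Gaussian noise. With a single context, this is a linear bandit with a fixed arm set. A policy $\pi$ is $\varepsilon$-optimal for task $m$ if
$$\mathbb E_{s\sim\mathcal D}\max_a\big(\phi(s,a)-\phi(s,\pi(s))\big)^\top\theta_m\le\varepsilon .$$

Fix $\varepsilon,\delta\in(0,1/10]$ and an integer $\tau\ge0$. An algorithm *succeeds* if at most $\tau$ of its $M$ policies fail to be $\varepsilon$-optimal. The original problem has $\tau=0$. The minimax sample complexity $N^*$ is the least $N$ such that some algorithm, on every instance with dimensions $(M,d,k)$, succeeds within $N$ samples with probability at least $1-\delta$.

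The following assumption of Du et al. (2023) is used only where we say so.

**Assumption 3.1 (Diverse Tasks).** $\frac1M\sum_mw_mw_m^\top\succeq\frac{c_0}kI$ for a constant $c_0\in(0,1/4]$.

## 4 Best Policy Identification without Task Diversity

### 4.1 Algorithm `CertExpDes`

Set
$$p=3d,\qquad \ell=\Big\lceil C\log\frac{dM}{\varepsilon\delta}\Big\rceil,\qquad \alpha=\frac\varepsilon{100},\qquad \alpha_0=\frac{\alpha}{16\sqrt\ell},\qquad \beta=\frac{\alpha}{\sqrt{p\ell}}.$$

We first turn random contexts into repeatable measurements, adapting a reduction of Hanna et al. (2023). Let $\mathcal N$ be an $\alpha$-net of the unit sphere with $|\mathcal N|\le(3/\alpha)^d$. A call to the *probe* $v\in\mathcal N$ uses one sample. It observes $s$, plays an action $a_v(s)$ that maximizes $|\phi(s,a)^\top v|$, and returns the reward multiplied by the sign $\sigma_v(s)\in\{\pm1\}$ of $\phi(s,a_v(s))^\top v$.

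In task $m$, this output is sub-Gaussian with variance proxy 2. Its mean is $x_v^\top\theta_m$, where
$$x_v=\mathbb E_{s\sim\mathcal D}\big[\sigma_v(s)\phi(s,a_v(s))\big].$$

Let $\hat x_v$ be the empirical version of $x_v$ on an initial batch of contexts. By Lemma C.1, there are *basic probes* $v_1,\dots,v_p$ and vectors $c_v\in\mathbb R^p$ such that
$$\hat x_v=\sum_jc_v(j)\,\hat x_{v_j},\qquad\|c_v\|\le1\qquad\text{for all }v\in\mathcal N.$$
The *profile* of task $m$ is $f_m=(x_{v_j}^\top\theta_m)_{j\le p}\in[-1,1]^p$. The profiles span at most $k$ dimensions. The algorithm maintains a subspace $V\subseteq\mathbb R^p$ that approximates them. We always write $r=\dim V+1$.

> **Algorithm 1: `CertExpDes`$(\varepsilon,\delta,\tau)$**
>
> 1. Observe $N_0=\lceil Cd\ell/\beta^2\rceil$ contexts, acting arbitrarily in task 1. Compute the $\hat x_v$, the basic probes and the $c_v$. Set $V=\{0\}$.
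> 2. For $m=1,\dots,M$:
>    - With probability $\min\{1,r\ell^2/\tau\}$, read as 1 when $\tau=0$, run `SubTest`$(m,V)$.
>    - If the test rejects, call task $m$ an *anchor*. Call each basic probe $T=\lceil C(p+\ell)/\alpha_0^2\rceil$ times, let $\tilde f_m$ be the vector of averages, and set $V\leftarrow V+\mathrm{span}(\tilde f_m)$.
>    - Output the policy `EstNearRep`$(m,V)$.

The test looks at a few coordinates at a time. Let $U$ be an orthonormal basis matrix of $V$, with rows $U_j$, and define the distribution
$$\pi_j=\frac1{2p}+\frac{\|U_j\|^2+1/p}{2r},\qquad j\in[p].$$
A *sketch* draws $q=r\ell$ indices $j_1,\dots,j_q$ independently from $\pi$. It is the linear map $Sf=(f(j_l)/\sqrt{q\pi_{j_l}})_{l\le q}$.

> **Algorithm 2: `SubTest`$(m,V)$**
>
> 1. Put $\kappa=1+2p/q$. For each level $0\le i<\lceil\log_2(64\kappa)\rceil$, put $\gamma_i=1/(\ell2^i)$ and $z_i=2^i\alpha^2/8$, and draw $\lceil C\ell/\gamma_i\rceil$ sketches.
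> 2. For each sketch $S$ at level $i$:
>    - Form two independent unbiased estimates $Y,Y'$ of $Sf_m$. Each uses $\lceil Cp/(\sqrt q\,z_i)\rceil$ calls per sampled index. Compute $Y^\top P_{(SV)^\perp}Y'$.
>    - Repeat this $\lceil C\ell\rceil$ times, and *flag* $S$ if the median is at least $z_i/2$.
> 3. Reject if, at some level $i$, at least a fraction $\gamma_i/2$ of the sketches are flagged.

The last subroutine is a greedy experimental design that regularizes strongly outside $V$, as in Jun et al. (2019).

> **Algorithm 3: `EstNearRep`$(m,V)$**
>
> 1. Put $\rho=r\ell$, $n=\lceil\rho^2/\alpha^2\rceil$ and $A_0=p^{-1}P_V+\rho\alpha^{-2}P_{V^\perp}$.
> 2. For $t=1,\dots,n$, call a probe $v$ that maximizes $\|c_v\|_{A_{t-1}^{-1}}$ and record its output $y_t$. Set $g_t=c_v$ and $A_t=A_{t-1}+g_tg_t^\top$.
> 3. Put $\hat f=A_n^{-1}\sum_tg_ty_t$. Let $\hat\theta$ minimize $\max_v|\hat x_v^\top\theta-c_v^\top\hat f|$ over $\|\theta\|\le1$.
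> 4. Return the policy $s\mapsto\arg\max_a\phi(s,a)^\top\hat\theta$.

### 4.2 Theoretical Performance of `CertExpDes`

**Theorem 4.1.** *On every instance, with probability at least $1-\delta$, `CertExpDes` returns $\varepsilon$-optimal policies for all but at most $\tau$ tasks, and its number of samples is*
$$\tilde O\Big(\frac{Mk^2}{\varepsilon^2}+\frac{d^2k}{\varepsilon^2}+\frac{Md\sqrt k}{\varepsilon^2}\cdot\frac k{k+\tau}\Big).$$

**Theorem 4.2.** *Suppose that Assumption 3.1 holds with known $k$ and $c_0$. Then a variant without tests returns $\varepsilon$-optimal policies for all tasks with probability at least $1-\delta$, using $\tilde O((Mk^2+d^2k)/\varepsilon^2)$ samples.*

**Remark 1.** The three terms pay for solving the tasks inside the representation, learning the representation, and certifying it. Algorithm 1 does not take $k$ as an input. Any $M$ parameters have rank at most $\min\{M,d\}$, so the algorithm is always correct and never exceeds the baseline $\tilde O(Md^2/\varepsilon^2)$. Theorem 4.2 replaces the term $k^4/\nu^4\ge d^4k^4$ in Theorem 5.1 of Du et al. (2023) by $d^2k$.

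**Remark 2.** For a fixed, explicitly listed arm set, the arms themselves serve as probes and the algorithm runs in polynomial time. For general contexts it enumerates $\mathcal N$, which takes time exponential in $d$. The algorithm of Du et al. (2023) is efficient in both cases.

**Technical Novelty.** Estimating the residual $P_{V^\perp}f_m$ costs about $d^2/\varepsilon^2$ samples, and a chi-square test on all coordinates costs about $d^{3/2}/\varepsilon^2$. We use leverage-score sampling (Drineas et al., 2006) to select just enough coordinates to cancel the unknown component in $V$. The chi-square statistic then has only $\tilde O(k)$ degrees of freedom.

A concentrated residual escapes most sketches, but it is large on the sketches that catch it. The levels exploit this, in the manner of Levin's work investment strategy (Goldreich, 2014). Finally, bounding the anchor errors jointly in spectral norm shows that $\tilde O(k)$ anchors suffice, each at the cost of one ordinary task.

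## 5 Minimax Lower Bounds

**Theorem 5.1.** *Let $2\le k\le d/2$, $M\ge2k$, $\tau\le M/100$ and $\varepsilon\le ck^{-1/4}$. Then*
$$N^*\ge\frac c{\varepsilon^2}\Big(Mk^2+d^2k+\frac{Md\sqrt k}{\log(d/\varepsilon)}\cdot\frac k{k+\tau}\Big).$$
*This holds even with a single context and Gaussian noise. The first two terms remain necessary under Assumption 3.1.*

Thus Theorems 4.1 and 4.2 are both tight up to logarithms. The third term comes from the following statement about one task.

**Theorem 5.2 (Cost of Certification).** *Let $2\le k\le d/2$, $\varepsilon\le ck^{-1/4}$ and $1\le H\le\min\{\sqrt k,d^{1/3}\}$. There exist*

- *a set of at most $\max\{d,e^H\}+1$ arms in the unit ball, containing an arm $x_0$,*
- *a fixed subspace $W$ with $\dim W\le\lceil k/2\rceil$, and*
- *independent random vectors $\theta\in W$ and $\zeta\in\mathbb R^d$ with $\|\theta\|,\|\theta+\zeta\|\le1$,*

*with the following properties.*

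1. *The arm $x_0$ is the only $\varepsilon$-optimal arm for $\theta$, and it is not $\varepsilon$-optimal for $\theta+\zeta$.*
2. *Consider any adaptive strategy that makes at most $N_1=c\,dH/(\varepsilon^2\log(d/\varepsilon))$ pulls with standard Gaussian noise. The laws of its transcript under $\theta$ and under $\theta+\zeta$ are within total variation distance $1/10$.*

The dependence on $H$ shows how the answer varies with the number of arms.

**Corollary 5.3.** *Assume the conditions of Theorem 5.1, and let $\tau=0$, $k\le d^{2/3}$ and $M\ge d\sqrt k$. Over fixed arm sets with at most $n$ arms, where $n>d$, the minimax sample complexity is*
$$\tilde\Theta\big(Md\min\{\log n,\sqrt k\}/\varepsilon^2\big).$$

**Remark 3.** Solving the tasks separately costs $\tilde O(Md\log n/\varepsilon^2)$. So in this regime, sharing gives a worst-case gain without diversity exactly when $\log n$ exceeds $\sqrt k$, up to logarithms. Combinatorial action sets and discretized continuous ones are typically this large.

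**Analytical Novelty.** In the hard instance, a random component in $W$ masks the deviation $\zeta$. Two difficulties arise.

(i) The deviation must favor one of many arms, or the agent could scan the candidates. With many arms, however, the agent can find small groups whose masks nearly cancel, and it can choose these groups adaptively. We bound the information left after masking for every allocation at once.

(ii) The likelihood ratio is explicit for a Gaussian deviation, but such a deviation does not change the best arm. We pass to a deviation drawn from the finite arm set, using a polynomial lower bound on the likelihood ratio that holds for each transcript separately.

## 6 Conclusion and Future Work

We have determined the minimax sample complexity of multi-task best policy identification up to logarithms, with and without task diversity. The only additional cost of dropping diversity is $d\sqrt k/\varepsilon^2$ samples per task for certification. Two questions remain open: whether general contexts admit a polynomial-time algorithm with this rate, and how the certification cost depends on the geometry of a given action set.

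# Appendix

## A Proofs for Algorithm `CertExpDes`

The constant in $\ell$ is chosen last and is sufficiently large. Every subroutine uses fresh samples, so its guarantee holds conditionally on the past.

### A.1 Probe Planning

Define the seminorm $\|u\|_{\mathcal D}=\mathbb E_s\max_a|\phi(s,a)^\top u|$, which is at most $\|u\|$. The greedy policy for $\hat\theta$ is $2\|\hat\theta-\theta_m\|_{\mathcal D}$-optimal for task $m$.

We have $x_v^\top v=\|v\|_{\mathcal D}$ and $\|x_v\|\le1$. Approximating $u/\|u\|$ by a point of $\mathcal N$ therefore gives
$$\|u\|_{\mathcal D}\le\max_v|x_v^\top u|+2\alpha\|u\|.\tag{2}$$

Since $\mathbb E\|\hat x_v-x_v\|\le N_0^{-1/2}\le\beta/2$, McDiarmid's inequality gives
$$\max_v\|\hat x_v-x_v\|\le\beta\tag{3}$$
except with probability $|\mathcal N|e^{-N_0\beta^2/8}\le e^{-\ell}$. We condition on the initial batch and assume (3).

### A.2 Testing the Representation

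Fix $m$ and $V$, and let $\xi=P_{V^\perp}f_m$. For a sketch $S$, put
$$Z=\mathrm{dist}(Sf_m,SV)^2=\mathrm{dist}(S\xi,SV)^2.$$

**Lemma A.1.** $\ \frac12\|\xi\|^2\le\mathbb EZ\le\|\xi\|^2$ *and* $\mathbb EZ^2\le\kappa\|\xi\|^4$.

*Proof.* We have $Z\le\|S\xi\|^2$, and $\|S\xi\|^2$ has mean $\|\xi\|^2$. Since $\pi_j\ge1/(2p)$,
$$\mathbb E\|S\xi\|^4\le\|\xi\|^4+\frac1q\sum_j\frac{\xi_j^4}{\pi_j}\le\kappa\|\xi\|^4.$$

It remains to prove the lower bound, which is immediate if $V=\{0\}$. Otherwise, let $\mathcal E$ be the event $(SU)^\top SU\succeq I/2$. Let $\mathcal E_l\subseteq\mathcal E$ be the same event with row $l$ of $SU$ deleted. Each row has squared norm at most $2r/q=2/\ell$, so Lemma C.2 gives $\Pr(\mathcal E_l)\ge1-re^{-\ell/48}\ge3/4$. As $\mathcal E_l$ is independent of $j_l$,
$$\mathbb E\big[\|S\xi\|^2\mathbf 1_{\mathcal E}\big]\ge\sum_l\mathbb E\big[(S\xi)_l^2\big]\Pr(\mathcal E_l)\ge\tfrac34\|\xi\|^2.$$

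Because $U^\top\xi=0$, the vector $(SU)^\top S\xi$ is a sum of independent centered terms. Hence
$$\mathbb E\|(SU)^\top S\xi\|^2=\frac1q\sum_j\frac{\|U_j\|^2\xi_j^2}{\pi_j}\le\frac2\ell\|\xi\|^2.$$
On $\mathcal E$ we have $Z\ge\|S\xi\|^2-2\|(SU)^\top S\xi\|^2$. Therefore $\mathbb EZ\ge(3/4-4/\ell)\|\xi\|^2\ge\frac12\|\xi\|^2$. ∎

**Lemma A.2.** *`SubTest` uses $\tilde O(d\sqrt r/\varepsilon^2)$ samples. With probability at least $1-e^{-\ell}$, it rejects if $\|\xi\|>\alpha$ and accepts if $\|\xi\|\le\alpha_0$.*

*Proof.* Fix a sketch at level $i$. The errors in $Y$ and $Y'$ have independent centered coordinates with variance at most $\sigma^2=4z_i/(C\sqrt q)$. Thus $Y^\top P_{(SV)^\perp}Y'$ has mean $Z$ and variance at most $2\sigma^2Z+q\sigma^4$.

By Chebyshev's inequality, this statistic is within $(Z+z_i)/8$ of $Z$ with probability at least $3/4$. The median has the same accuracy except with probability $e^{-2\ell}\le\gamma_i/100$. When it does, the sketch is flagged if $Z\ge z_i$ and is not flagged if $Z\le z_i/4$.

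Suppose that $\|\xi\|\le\alpha_0$. Markov's inequality gives $\Pr(Z>z_i/4)\le4\alpha_0^2/z_i=\gamma_i/8$. So at every level, a sketch is flagged with probability at most $\gamma_i/4$.

Suppose that $\|\xi\|>\alpha$, and put $X=Z/\|\xi\|^2$. By Lemma A.1, the ranges $X<1/8$ and $X\ge8\kappa$ each contribute at most $1/8$ to $\mathbb EX\ge1/2$. There are at most $\ell$ levels. So for some level $i$, the interval $[2^i/8,2^{i+1}/8)$ contributes at least $1/(4\ell)$. Then
$$\Pr(Z\ge z_i)\ge\Pr(X\ge2^i/8)\ge\gamma_i,$$
and a sketch at this level is flagged with probability at least $0.99\gamma_i$.

Chernoff's bound and a union bound over the levels prove both claims. Level $i$ uses $O(\ell^3(2^iq+p\sqrt q/\alpha^2))$ samples, and $2^iq\le64(q+2p)$. This gives the sample bound. ∎

### A.3 The Number of Anchors

Let $\Xi\in\mathbb R^{p\times p}$ have as its $i$-th column the error $\tilde f_m-f_m$ of the $i$-th anchor, or zero if there is no such anchor. Given the past, each column is centered and sub-Gaussian with variance proxy $2/T$ in every direction. Hence $u^\top\Xi u'$ has variance proxy $2/T$ for fixed unit vectors $u,u'$. A union bound over two $1/4$-nets gives
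$$\Pr(\|\Xi\|>\alpha_0/2)\le2\cdot81^pe^{-T\alpha_0^2/64}\le e^{-\ell}.\tag{4}$$

**Lemma A.3.** *Suppose that $\|\Xi\|\le\alpha_0/2$ and that all tests behave as in Lemma A.2. Then there are at most $\min\{p,k\ell\}$ anchors, and each one increases $\dim V$.*

*Proof.* The profile $f$ of an anchor satisfies $\mathrm{dist}(f,V)>\alpha_0$. For each of the first $p$ anchors the error is at most $\alpha_0/2$, so $\dim V$ increases. Hence the number $R$ of anchors is at most $p$.

Let the columns of $F$ be the true profiles of the anchors preceding $f$, and put $\lambda=\alpha_0^2/4$. Suppose that $f^\top(\lambda I+FF^\top)^{-1}f\le1$. Then $f=Fy+\sqrt\lambda\,y'$ with $\|y\|^2+\|y'\|^2\le1$. Replacing the columns of $F$ by their estimates, which lie in $V$, gives
$$\mathrm{dist}(f,V)\le\|\Xi\|+\sqrt\lambda\le\alpha_0,$$
a contradiction.

So each anchor at least doubles $\det(I+FF^\top/\lambda)$. The final $F$ has rank at most $k$ and satisfies $\|F\|^2\le p^2$. Therefore $2^R\le(1+p^2/\lambda)^k$, and $R\le k\ell$. ∎

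### A.4 Estimation near a Low-dimensional Representation

**Lemma A.4.** *`EstNearRep` uses $\tilde O(r^2/\varepsilon^2)$ samples. If $\mathrm{dist}(f_m,V)\le\alpha$, its policy is $\varepsilon$-optimal with probability at least $1-e^{-\ell}$.*

*Proof.* Apply Fischer's determinant inequality to the blocks $V$ and $V^\perp$. This gives
$$\Gamma:=\log\frac{\det A_n}{\det A_0}\le r\log(1+pn)+\frac{n\alpha^2}\rho\le3\rho.$$
Let $\psi=\max_v\|c_v\|_{A_n^{-1}}$. By the greedy rule, each step multiplies the determinant by at least $1+\psi^2$. So $\log(1+\psi^2)\le3\rho/n\le3\alpha^2/\rho$, and hence $\psi^2\le6\alpha^2/\rho$.

Put $\bar f=(\hat x_{v_j}^\top\theta_m)_j$. By (3), $\|\bar f-f_m\|\le\beta\sqrt p\le\alpha$, so $\|\bar f\|_{A_0}^2\le1+4\rho$. Also $c_v^\top\bar f=\hat x_v^\top\theta_m$. Thus $y_t=g_t^\top\bar f+b_t+\eta_t$, where $|b_t|\le\beta$ and $\eta_t$ is centered with variance proxy 2. We have
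$$A_n(\hat f-\bar f)=-A_0\bar f+\sum_tg_tb_t+\sum_tg_t\eta_t.$$

We bound the three terms in the $A_n^{-1}$ norm.

- The first is at most $\|\bar f\|_{A_0}\le\sqrt{5\rho}$.
- The second is at most $\beta\sqrt n\le2\sqrt\rho$, using $\sum_tg_tg_t^\top\preceq A_n$ and $r\le2p$.
- The third is at most $\sqrt{2\Gamma+4\ell}\le\sqrt{10\rho}$ with probability at least $1-e^{-\ell}$, by Lemma C.3.

Multiplying by $\psi$ gives $\max_v|c_v^\top\hat f-\hat x_v^\top\theta_m|\le19\alpha$. The definition of $\hat\theta$ then gives $\max_v|\hat x_v^\top(\hat\theta-\theta_m)|\le38\alpha$. By (2) and (3), $\|\hat\theta-\theta_m\|_{\mathcal D}\le44\alpha<\varepsilon/2$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Assume (3), the bound $\|\Xi\|\le\alpha_0/2$, and the conclusions of Lemmas A.2 and A.4 for all calls.

We first prove correctness. Call a task *far* if $\mathrm{dist}(f_m,V)>\alpha$ when it is reached. A far task that is tested becomes an anchor, and every anchor is within $\alpha_0/2$ of the updated $V$. By Lemma A.4, only untested far tasks can receive a wrong policy. There are none when $\tau=0$.

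Let $\tau>0$, and consider the period during which $r$ has a given value. The first far task that is tested ends this period. The probability that the period has an initial run of more than $\tau/(r\ell)$ untested far tasks is at most $e^{-\ell}$. Far tasks exist only when $r\le p$. Outside these events, the number of wrong policies is at most
$$\sum_{r\le p}\frac\tau{r\ell}\le\tau.$$

We now count samples. By Lemma A.3, $r\le2k\ell$ throughout. Generate the testing decisions from independent uniform variables. Chernoff's bound then limits the number of tests to $2M\min\{1,2k\ell^3/\tau\}+\ell$, except with probability $e^{-\ell}$. The costs are:

- $\tilde O(d^2/\varepsilon^2)$ for the initial batch;
- $\tilde O(d^2/\varepsilon^2)$ for each of at most $k\ell$ anchors;
- $\tilde O(d\sqrt k/\varepsilon^2)$ for each test;
- $\tilde O(k^2/\varepsilon^2)$ for each of the $M$ policies.

Their sum is (1). The total failure probability is at most $(2M+p+3)e^{-\ell}\le\delta$. ∎

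*Proof of Theorem 4.2.* After the initial batch, draw $R=\lceil16k\ell/c_0\rceil$ tasks $m_1,\dots,m_R$ independently and uniformly. Estimate their profiles with $T=\lceil C(p+R+\ell)/\alpha_0^2\rceil$ calls per basic probe, and let $V$ be the span of the estimates. As in (4), the $p\times R$ error matrix has norm at most $\alpha_0/2$, except with probability $e^{-\ell}$.

By Lemma C.2, $\sum_iw_{m_i}w_{m_i}^\top\succeq I$, except with probability $ke^{-2\ell}$. Then every $w_m$ equals $\sum_iy_iw_{m_i}$ for some $\|y\|\le1$. The profiles satisfy the same relation, so $\mathrm{dist}(f_m,V)\le\alpha$ for all $m$.

Run `EstNearRep` on each task and apply Lemma A.4. The total cost is $N_0+RpT+\tilde O(MR^2/\varepsilon^2)$, as claimed. ∎

## B Proofs of the Lower Bounds

Auxiliary notation in this appendix is independent of Appendix A. All instances have one context and standard Gaussian noise, and $\Delta=10\varepsilon$. By truncation, an algorithm with sample complexity $N$ may be assumed never to take more than $N$ samples.

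### B.1 The Two Estimation Terms

**Lemma B.1.** *Suppose that $L$ disjoint groups of equal size contain at least half of the tasks. Group $j$ has an unknown vector $s_j\in\{\pm1\}^p$, and arm $y\in\{\pm1\}^p$ has mean $\Delta y^\top s_j/p$ in its tasks. If $\tau\le M/100$, success with probability $9/10$ for all choices of the $s_j$ requires $N>Lp^2/(4\Delta^2)$ samples.*

*Proof.* This is Assouad's argument. Draw all signs uniformly, and let $N_j$ be the number of samples from group $j$. Flipping one sign of $s_j$ contributes KL divergence $2\Delta^2/p^2$ per sample from that group.

By Pinsker's and Jensen's inequalities, each coordinate of each output in group $j$ is wrong with probability at least $\frac12(1-\sqrt{\Delta^2\mathbb EN_j/p^2})$. If $N\le Lp^2/(4\Delta^2)$, the expected fraction of wrong coordinates is therefore at least $1/4$.

On the other hand, an $\varepsilon$-optimal arm has at most a fraction $1/20$ of its coordinates wrong. The expected fraction is thus at most $1/20+1/50+1/10<1/4$, a contradiction. ∎

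We apply the lemma to two families.

- Take $p=k$ and $L=\lceil M/2\rceil$ single tasks. The parameters are $s_j/\sqrt k$ and the arms are $\Delta y/\sqrt k$. The other tasks cycle through $e_1,\dots,e_k$. This gives $cMk^2/\varepsilon^2$.
- Take $p=d-k$ and $L=k$ groups of size $\lfloor M/k\rfloor$. The parameters are $(e_j,s_j/\sqrt p)/\sqrt2$ and the arms are $(0,\sqrt2\Delta y/\sqrt p)$. The other tasks have parameter zero. This gives $cd^2k/\varepsilon^2$.

In both families, $\frac1M\sum_m\theta_m\theta_m^\top$ has rank $k$ and its nonzero eigenvalues are at least $1/(4k)$. So Assumption 3.1 holds.

### B.2 The Arm Set for Theorem 5.2

Let $c_1$ be a sufficiently small constant and $C_1$ a sufficiently large one. Put
$$D=\lfloor d/2\rfloor,\qquad h=\lfloor H/200\rfloor,\qquad b=\frac{c_1h}{\log(d/\varepsilon)}.$$

If $b<C_1$, then $H\le C\log(d/\varepsilon)$ and a standard instance suffices. Take the arms $e_0,\dots,e_D$, with $x_0=e_0$, $\theta=(\Delta/4)e_0$ and $\zeta=\Delta e_I$ for $I$ uniform in $[D]$. By Pinsker's inequality, $N$ pulls give total variation distance at most $\sqrt{N\Delta^2/(4D)}$. This proves Theorem 5.2 in that case.

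From now until the end of Section B.4, assume $b\ge C_1$. Put
$$\kappa=5120h^2,\qquad n=\lfloor e^h\rfloor,\qquad t=\Big\lfloor\frac h{16\log(D+1)}\Big\rfloor,$$
$$N=\Big\lfloor\frac{bD}{\Delta^2}\Big\rfloor,\qquad\sigma^2=\frac{h^2}N,\qquad\varsigma=\frac{\Delta^2}D.$$
These choices give $N\ge N_1$, $1+\kappa\le k/2$, and
$$D\ge5120h^3,\qquad t\ge1000b,\qquad\varsigma N\le b,\qquad\sigma^2\le\frac{\Delta^2}{C_1h}.\tag{5}$$

**Lemma B.2.** *There are matrices $U\in\mathbb R^{n\times\kappa}$ and $Z\in\mathbb R^{n\times D}$, with rows $u_i$ and $z_i$, that have the following properties.*

1. *For every set $S$ of at most $3h$ rows,*
$$\|U_SU_S^\top-I\|_F^2\le\frac14,\qquad\|Z_SZ_S^\top-I\|_F^2\le\frac1{4h}.$$
2. *For $z\sim N(0,I_D/D)$ and every polynomial $Q$ of degree at most $4t$,*
$$\Big|\frac1n\sum_iQ(z_i)-\mathbb EQ(z)\Big|\le e^{-h/4}\big(\mathbb EQ(z)^2\big)^{1/2}.$$

*Proof.* Draw $u_i\sim N(0,I/\kappa)$ and $z_i\sim N(0,I/D)$, all independently.

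Fix a set of $3h$ rows of one of the two matrices. Let $G$ be their Gram matrix and $p\in\{\kappa,D\}$ their dimension. For symmetric $A$ with $\|A\|_F=1$, the variable $\langle A,G-I\rangle$ has the form in Lemma C.4, with $\|a\|_2=p^{-1/2}$ and $\|a\|_\infty\le1/p$. With $x=20h^2\le p$, it exceeds $4\sqrt{x/p}$ with probability at most $e^{-x}$.

Take a union bound over a $1/2$-net of such $A$, of size at most $5^{9h^2}$, and over at most $e^{3h^2}$ sets of rows. Except with probability $2e^{-2h^2}$, all these Gram matrices satisfy $\|G-I\|_F^2\le1280h^2/p$. This is the first property.

The polynomials of degree at most $4t$ form a space of dimension at most $(D+1)^{4t}\le e^{h/4}$. Take a basis $1,Q_1,Q_2,\dots$ that is orthonormal for the law of $z$. Then
$$\mathbb E\sum_j\Big(\frac1n\sum_iQ_j(z_i)\Big)^2\le\frac{e^{h/4}}n.$$
By Markov's inequality, this sum is at most $e^{-h/2}$ with probability at least $1/2$. Cauchy–Schwarz then gives the second property. Both properties hold together with positive probability. ∎

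Fix such matrices. The Gram matrices in the first property have all eigenvalues in $[1/2,3/2]$.

### B.3 The Information Left after Masking

Fix an adaptive strategy, padded to make exactly $N$ pulls. Its transcript includes its internal randomness. For $\mu\in\mathbb R^n$, let $P_\mu$ be the law of the transcript when arm $i$ has mean $u_i^\top w+\mu_i$. Here $w\sim N(0,\sigma^2I_\kappa)$ is drawn once and is not revealed. We write $\mathbb E_0$ for expectation under $\mu=0$.

Let $n_i$ count the pulls of arm $i$, and let $y\in\mathbb R^N$ be the rewards. Let $R\in\{0,1\}^{N\times n}$ record the arm chosen at each step. Define
$$\Sigma=I+\sigma^2RUU^\top R^\top,\qquad a=R^\top\Sigma^{-1}y,\qquad K=R^\top\Sigma^{-1}R.$$

At a fixed transcript, the strategy's factors in the density depend on neither $w$ nor $\mu$. Integrating out $w$ therefore gives
$$\frac{dP_\mu}{dP_0}=\exp\Big(a^\top\mu-\frac12\mu^\top K\mu\Big).\tag{6}$$
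The ridge regression identity gives
$$v^\top Kv=\min_{w'}\Big\{\sum_in_i(v_i-u_i^\top w')^2+\frac{\|w'\|^2}{\sigma^2}\Big\}.\tag{7}$$
In particular, $0\preceq K\preceq\mathrm{diag}(n_i)$.

Define the capped counts $\omega_i=\min\{n_i,N/h\}$. The polytope $\{x\in[0,1]^n:\sum_ix_i\le h\}$ has integer vertices. Hence
$$\omega\text{ is a convex combination of vectors }(N/h)\mathbf 1_T\text{ with }|T|\le h.\tag{8}$$

Let $J=Z^\top KZ$. Let $E_i\in\mathbb R^n$ have entries $z_i^\top z_j$ for $j\ne i$, and zero at position $i$.

**Lemma B.3.** *For every transcript:*

1. $K\preceq4\,\mathrm{diag}(\omega)$;
2. $\sum_i\omega_iK_{ii}\le5N^2/h^2$;
3. $\sum_i\omega_iE_i^\top KE_i\le N^2/h^3$;
4. $\|J\|\le6N/h$ *and* $\operatorname{tr}J\le3N/2$.

*Proof.* The set $S_0=\{i:n_i>N/h\}$ has fewer than $h$ elements. Let $S\supseteq S_0$ with $|S|\le2h$, and put $G=U_SU_S^\top$. Outside $S$ we have $n_i=\omega_i$. So (8) and Lemma B.2 give
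$$\sum_{i\notin S}n_i\|U_Su_i\|^2\le\frac N{4h}.\tag{9}$$

For part 1, take $S=S_0$ and $w'=U_S^\top G^{-1}v_S$ in (7). This choice fits $v$ exactly on $S$, and $\|w'\|^2\le2\|v_S\|^2$. By (9),
$$\sum_{i\notin S}n_i(u_i^\top w')^2\le\frac Nh\|v_S\|^2.$$
Hence
$$v^\top Kv\le2\sum_{i\notin S}n_iv_i^2+\Big(\frac{2N}h+\frac{2N}{h^2}\Big)\|v_S\|^2\le4\sum_i\omega_iv_i^2.$$

For part 2, let $|T|\le h$ and take $S=S_0\cup T$. For each $j\in S$, use $v=e_j$ and $w'=U_S^\top G^{-1}e_j$ in (7). Summing over $j$ gives
$$\sum_{j\in S}K_{jj}\le\sum_{i\notin S}n_i\|G^{-1}U_Su_i\|^2+\frac{\operatorname{tr}G^{-1}}{\sigma^2}\le\frac Nh+\frac{4N}h.$$
Now apply (8).

For part 3, use part 1, then (8) in each index, and then Lemma B.2:
$$\sum_i\omega_iE_i^\top KE_i\le4\sum_{i\ne j}\omega_i\omega_j(z_i^\top z_j)^2\le4\cdot\frac{N^2}{h^2}\cdot\frac1{4h}.$$

For part 4, part 1 and (8) give $\|J\|\le4\cdot\frac Nh\cdot\frac32$. Also $\operatorname{tr}J\le\sum_in_i\|z_i\|^2\le3N/2$. ∎

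Let $g=Z^\top a$. The next lemma handles the dependence between $g$ and $J$ that adaptive sampling creates.

**Lemma B.4.** $\ \mathbb E_0\|g\|^2=\mathbb E_0\operatorname{tr}J$, *and* $\mathbb E_0[g^\top Jg]\le CN^2\log N/h^2$.

*Proof.* For fixed $\mu$, equation (6) shows that $X=a^\top\mu$ and $V=\mu^\top K\mu$ satisfy
$$\mathbb E_0\exp(\lambda X-\lambda^2V/2)=1\qquad\text{for all }\lambda\in\mathbb R.\tag{10}$$
Since $V$ is bounded, we may differentiate twice at zero to get $\mathbb E_0X^2=\mathbb E_0V$. Summing over the columns $\mu$ of $Z$ proves the first claim.

We have $(Zg)_i=\|z_i\|^2a_i+E_i^\top a$. Part 1 of Lemma B.3 therefore gives
$$g^\top Jg=(Zg)^\top K(Zg)\le18\sum_i\omega_ia_i^2+8\sum_i\omega_i(E_i^\top a)^2.\tag{11}$$

For the second sum, apply Lemma C.5 to the $n$ pairs $(E_i^\top a,\,E_i^\top KE_i)$, with $\bar V=N$ and $\gamma=N/h^3$. By part 3 of Lemma B.3, $\sum_i\omega_i(\gamma+E_i^\top KE_i)\le2N^2/h^3$ for every transcript. Therefore
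$$\mathbb E_0\sum_i\omega_i(E_i^\top a)^2\le\frac{2N^2}{h^3}\big(2h+\log(1+h^3)\big)\le\frac{CN^2}{h^2}.$$

For the first sum, a maximum over all $n$ arms would lose too much, so we use only the arms that are pulled. For $l\le N$, let $\iota(l)$ be the $l$-th distinct arm pulled. Put $X_l=a_{\iota(l)}$ and $V_l=K_{\iota(l)\iota(l)}$, with both equal to zero if there is no such arm.

Consider the environment that adds $\lambda$ to the mean of the $l$-th distinct arm, starting with its first pull. The shift at each step is determined by the arms chosen so far, so this defines a probability law. Its likelihood ratio at any transcript is given by (6) with $\mu=\lambda e_{\iota(l)}$. Thus $(X_l,V_l)$ satisfies (10).

Apply Lemma C.5 to these $N$ pairs, with $\bar V=N$ and $\gamma=N/h^2$. By part 2 of Lemma B.3,
$$\mathbb E_0\sum_i\omega_ia_i^2\le\frac{6N^2}{h^2}\big(2\log N+\log(1+h^2)\big).$$
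Since $N\ge h$, substituting both bounds into (11) proves the second claim. ∎

### B.4 Proof of Theorem 5.2

Let $P_1=\frac1n\sum_iP_{\Delta Zz_i}$. Under this law, a uniformly random arm is favored.

**Lemma B.5.** $\ \mathrm{TV}(P_0,P_1)\le0.03$.

*Proof.* Put $Y(\xi)=g^\top\xi-\frac12\xi^\top J\xi$. By (6), the likelihood ratio of $P_1$ is
$$\mathcal L_1=\frac1n\sum_ie^{Y(\Delta z_i)}.$$

*Step 1: a Gaussian deviation.* Let $P_G$ be the mixture of $P_{Z\xi}$ over $\xi\sim N(0,\varsigma I_D)$. Its likelihood ratio $\mathcal L_G=\mathbb E_\xi e^{Y(\xi)}$ satisfies
$$\begin{aligned}\log\mathcal L_G&=-\frac12\log\det(I+\varsigma J)+\frac\varsigma2g^\top(I+\varsigma J)^{-1}g\\&\ge\frac\varsigma2\big(\|g\|^2-\operatorname{tr}J\big)-\frac{\varsigma^2}2g^\top Jg.\end{aligned}$$
Use Lemma B.4, together with $\varsigma N\le b$ and $\log N\le C\log(d/\varepsilon)$. This gives
$$\mathrm{KL}(P_0\|P_G)\le\frac{Cb^2\log N}{h^2}\le Cc_1^2.$$
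For small $c_1$, Pinsker's inequality yields $\mathbb E_0(1-\mathcal L_G)_+=\mathrm{TV}(P_0,P_G)\le0.01$.

*Step 2: passing to the finite set.* We have $\mathbb E_0[\varsigma\|g\|^2]\le3b/2$. So $\varsigma\|g\|^2\le150b$ with $P_0$-probability at least $0.99$. Fix a transcript with this property.

Part 4 of Lemma B.3 gives $4\varsigma\|J\|\le24b/h\le1/2$ and $\varsigma\operatorname{tr}J\le3b/2$. By Cauchy–Schwarz,
$$\mathbb E_\xi e^{2|Y(\xi)|}\le\big(2e^{8\varsigma\|g\|^2}\big)^{1/2}\det(I-4\varsigma J)^{-1/4}\le2e^{603b}.$$

Let $T(x)=\sum_{j<2t}x^j/j!$. Its degree is odd, so $T(x)\le e^x$ for every real $x$. Also,
$$|T(x)|\le e^{|x|},\qquad|e^x-T(x)|\le4^{-t}e^{2|x|}.$$
The polynomial $z\mapsto T(Y(\Delta z))$ has degree less than $4t$. The second property in Lemma B.2 holds for all such polynomials at once, so it applies at our transcript:
$$\mathcal L_1\ge\frac1n\sum_iT(Y(\Delta z_i))\ge\mathcal L_G-2e^{603b}\big(4^{-t}+e^{-h/4}\big)\ge\mathcal L_G-0.01.$$
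The last step uses $h/4\ge4t$, $t\ge1000b$ and $b\ge C_1$.

It follows that $\mathrm{TV}(P_0,P_1)=\mathbb E_0(1-\mathcal L_1)_+\le0.03$. ∎

*Proof of Theorem 5.2.* Work in $\mathbb R\times\mathbb R^\kappa\times\mathbb R^D\subseteq\mathbb R^d$, and let $W$ consist of the first two blocks. With $I$ uniform in $[n]$, define
$$x_0=(1,0,0),\qquad x_i=\tfrac12(0,u_i,z_i),\qquad\theta=(\Delta/4,2w,0),\qquad\zeta=(0,0,2\Delta z_I).$$

By (5), a Gaussian tail bound and Markov's inequality, the event
$$\max_i|u_i^\top w|\le\Delta/10,\qquad\|w\|^2\le h\Delta^2$$
has probability at least $0.99$ when $C_1$ is large. We condition $w$ on this event. All the norm bounds then hold, because $\varepsilon\le ck^{-1/4}$.

The arm $x_0$ has mean $\Delta/4$ under both parameters. Under $\theta$, every other arm has mean at most $\Delta/10$. Under $\theta+\zeta$, the arm $x_I$ has mean at least $\Delta/2-\Delta/10$. Both gaps are at least $0.15\Delta>\varepsilon$, which proves the first property.

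Pulls of $x_0$ can be simulated without data. The conditioning changes each transcript law by at most $0.01$. Lemma B.5 thus gives total variation distance at most $0.05$, which proves the second property. ∎

### B.5 Proofs of Theorem 5.1 and Corollary 5.3

*Proof of Theorem 5.1.* Section B.1 gives the first two terms. We now show that, for every $H$ allowed in Theorem 5.2, its arm set requires
$$c\,\frac{Mk}{k+\tau}\,N_1\tag{12}$$
samples whenever $M\ge100\tau+k$.

Put $\bar k=\lfloor k/2\rfloor$ and $n_0=\lfloor100\tau/\bar k\rfloor+1$. Form $\bar k$ batches of tasks. Each batch consists of $L=\lfloor M/(n_0\bar k)\rfloor\ge1$ groups of $n_0$ tasks. Then $\bar kL\ge cMk/(k+\tau)$. Any remaining tasks have parameter zero.

Give each group an independent copy of $\theta$, shared by its tasks. In each batch, independently, select a uniformly random group and toss a fair coin. On heads, add an independent copy of $\zeta$ to the parameter of the selected group. The resulting rank is at most $\lceil k/2\rceil+\bar k=k$.

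Suppose that an algorithm uses at most $\bar kLN_1/100$ samples and succeeds with probability at least $9/10$. Say that a group *chooses $x_0$* if at least half of its tasks output $x_0$. Call a group *wrong* if it is perturbed and chooses $x_0$, or is unperturbed and does not.

A wrong group contains at least $n_0/2$ wrong tasks. So on success, at most $2\tau/n_0\le\bar k/50$ groups are wrong. Pick a uniformly random batch, and let $G$ be its selected group. Then
$$\Pr(G\text{ is wrong})\le0.1+0.02.\tag{13}$$

Let $Q_0$ and $Q_1$ be the laws given that this batch's coin shows tails and heads, respectively. Let $N_G$ count the samples from $G$. Under $Q_0$, given the batch, the choice of $G$ is independent of the run. Conditioning on tails at most doubles the expected number of samples from the batch. Hence $\mathbb E_{Q_0}N_G\le N_1/50$, and $Q_0(N_G>N_1)\le0.02$.

Let $\mathcal E$ be the event that $N_G\le N_1$ and $G$ chooses $x_0$. A single-task strategy with $N_1$ pulls can decide $\mathcal E$ by simulating all the other groups. Theorem 5.2 therefore gives $Q_1(\mathcal E)\ge Q_0(\mathcal E)-0.1$. Thus
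$$\Pr(G\text{ is wrong})\ge\tfrac12\big(1-Q_0(\mathcal E)-0.02\big)+\tfrac12Q_1(\mathcal E)\ge0.44.$$
This contradicts (13) and proves (12).

If $k\le d^{2/3}$ and $M\ge100\tau+k$, then (12) with $H=\sqrt k$ is the third term. In the other cases, that term is dominated by the first two:

- If $k>d^{2/3}$, then $Md\sqrt k\le Mk^2$.
- If $M<100\tau+k$, then $Mdk^{3/2}/(k+\tau)\le100d^2k$.

The maximum of the three lower bounds is at least a third of their sum. ∎

*Proof of Corollary 5.3.* For the lower bound, use (12) with $H=\min\{\sqrt k,\log(n-1)\}$.

In the stated regime, Theorem 4.1 gives the upper bound $\tilde O(Md\sqrt k/\varepsilon^2)$. For the other upper bound, apply Lemma C.1 to the arm set. In every task, pull each selected arm $O(\log(nM/\delta)/\varepsilon^2)$ times. The coefficient vectors have norm at most one. So a sub-Gaussian tail bound and a union bound show that all $nM$ means are estimated within $\varepsilon/2$, with probability at least $1-\delta$. ∎

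## C Technical Tools

**Lemma C.1 (Volumetric Spanners; Hazan and Karnin, 2016, with this size from Bhaskara et al., 2023).** *Every finite nonempty set $\mathcal X\subset\mathbb R^d$ contains vectors $x_1,\dots,x_{3d}$, with repetition allowed, such that every $x\in\mathcal X$ equals $\sum_jc_jx_j$ for some $\|c\|\le1$. They can be found in time polynomial in $|\mathcal X|$ and $d$.*

**Lemma C.2 (Matrix Chernoff; Tropp, 2015, Section 5.1).** *Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $\|X_i\|\le L$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. For $x\in(0,1)$,*
$$\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-x)\mu\Big)\le re^{-x^2\mu/(2L)}.$$

**Lemma C.3 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $g_t$ be predictable vectors, and let $\eta_t$ be conditionally centered and sub-Gaussian with variance proxy $\sigma^2$. Let $A_0\succ0$ be fixed, and put $A_n=A_0+\sum_{t\le n}g_tg_t^\top$. With probability at least $1-e^{-x}$,*
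$$\Big\|\sum_{t\le n}g_t\eta_t\Big\|_{A_n^{-1}}^2\le\sigma^2\Big(\log\frac{\det A_n}{\det A_0}+2x\Big).$$

**Lemma C.4 (Boucheron et al., 2013, Example 2.12).** *For independent standard Gaussians $\gamma_i$, real numbers $a_i$ and $x>0$,*
$$\Pr\Big(\sum_ia_i(\gamma_i^2-1)>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le e^{-x}.$$

**Lemma C.5 (Self-normalized Maximum).** *Let $(X_l,V_l)$, $l\le L$, satisfy (10) and $0\le V_l\le\bar V$. For every $\gamma>0$,*
$$\mathbb E\max_l\frac{X_l^2}{\gamma+V_l}\le2\log L+\log(1+\bar V/\gamma).$$

*Proof.* We use the standard method of mixtures. Integrating (10) over $\lambda\sim N(0,1/\gamma)$ gives
$$\mathbb E\Big[\sqrt{\frac\gamma{\gamma+V_l}}\,\exp\frac{X_l^2}{2(\gamma+V_l)}\Big]=1.$$
Hence
$$\mathbb E\exp\Big(\frac12\max_l\frac{X_l^2}{\gamma+V_l}\Big)\le L\sqrt{1+\bar V/\gamma},$$
and Jensen's inequality completes the proof. ∎
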